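# A two-thirds law for predictor feedback of an unstable reaction-diffusion PDE with input delay and pointwise quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how coarse a quantizer the backstepping predictor for an unstable reaction-diffusion PDE tolerates when the profile is quantized point by point. Let $D$ be the input delay and $\sigma_1$ the open-loop growth rate. The existing stability condition requires a quantization error of relative size $O(e^{-\sigma_1D})$. We prove that, when past inputs are known exactly, a logarithmic quantizer with relative error at most $c\,e^{-2\sigma_1D/3}$ gives global exponential stability. The proof rests on a space-time cancellation of quantization errors that the PDE itself enforces. If the reaction coefficient is not a Dirichlet eigenvalue and $D$ is large, this threshold is sharp up to a constant factor, and no criterion based on the size of the error alone can reach it. For large $D$, we also obtain global asymptotic stability with the same exponent when the plant state, the actuator state, and an event-triggered input all pass through one finite-valued zooming quantizer.

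## I. Introduction

A predictor compensates an input delay by propagating the measured state forward in time, and it propagates measurement errors as well. For a plant with growth rate $\sigma_1$ and delay $D$, these errors are amplified by about $e^{\sigma_1D}$. Sensor resolution is therefore a basic constraint in digital implementations. When the plant is a PDE observed by a camera, rounding occurs separately at each point of the profile, and the controller integrates the rounded values.

Zooming quantizers were introduced in [2], [3]. Logarithmic quantizers are the coarsest ones for quadratic stabilization of single-input linear systems [4], and for that problem nothing is lost by treating their error as a sector-bounded uncertainty [5]. Bounds on the size of the error also underlie the infinite-dimensional results in [6], [7]. Koudohode and Bekiaris-Liberis combine zooming with delay compensation, for ODEs in [8] and for the reaction-diffusion predictor of Krstic [9] in [1]. The latter is the closest work to ours. Its condition on the error $\Delta$ and range $M$ of the quantizer forces $\Delta/M=O(e^{-\sigma_1D})$.

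Cancellation between rounding errors is known in other settings. An injected dither narrows the effective sector of a nonlinearity [10]. Building on Güntürk [11], Wang and Xu [12] show that the averaged rounding error of a fixed, nondegenerate analytic signal has the order of the step to the power $3/2$, and that this is sharp for sinusoids. Their constant depends on the signal. A stability proof needs a bound that is uniform over the profiles generated by the loop, including nearly flat ones.

In this paper, we obtain such a bound from the equation $u_t-u_{xx}=\lambda u$. Where $u\neq0$, the solution must move in time or bend in space, and either effect produces cancellation. For the predictor law with exactly known past inputs, we show that relative errors of order $e^{-2\sigma_1D/3}$ are admissible. For $\lambda\ne n^2\pi^2$ and large $D$, we prove two matching lower bounds for this law. Logarithmic quantizers that are coarser by a constant factor create spurious equilibria. Moreover, every odd, sector-bounded, piecewise constant quantizer needs density at least of order $e^{2\sigma_1D/3}$ to keep the overshoot bounded in $D$.

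Section II describes the plant, the quantizers, and the feedback law. Section III proves stability and Section IV proves the lower bounds. Section V treats a finite-valued zooming quantizer acting on both states and on the input. Section VI concludes.

*Notation:* We write $\|\cdot\|_m$ for the $L^m$ norm and $\|(u,v)\|_m=\|u\|_m+\|v\|_\infty$. We fix $\lambda>\pi^2$ and set $\sigma_1=\lambda-\pi^2$, $\omega=\sqrt\lambda$. The positive constants $c,C$ may change from line to line. They depend only on $\lambda$, as do $c_1,C_1,\varepsilon_0,\rho_0,D_0$.

## II. Problem Formulation and Control Design

### A. The Plant and Its Backstepping Transformation

For $D\ge2$, $u_0\in L^2(0,1)$, and $v_0\in L^\infty(0,1)$, consider mild solutions of

$$
\begin{aligned}
&u_t=u_{xx}+\lambda u,\qquad u(t,0)=0,\qquad u(t,1)=v(t,0),\\
&Dv_t=v_x,\qquad v(t,1)=U(t).
\end{aligned}\tag{1}
$$

We recall the transformation of [9], in the form given in [1, Section II-A]. Let

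$$
k(x,y)=-\lambda y\frac{\mathrm I_1(\sqrt{\lambda(x^2-y^2)})}{\sqrt{\lambda(x^2-y^2)}},\qquad
\gamma(x,y)=\sum_{n\ge1}k_ne^{D(\lambda-n^2\pi^2)x}\sin n\pi y,
$$

where $k_n=2\int_0^1k(1,y)\sin(n\pi y)\,dy$, and let $g(x,y)=-\gamma_y(x-y,1)$. The variables

$$
w=u-\int_0^xk(x,y)u\,dy,\qquad z=v-D\int_0^xg(x,y)v\,dy-\int_0^1\gamma(x,y)u\,dy
$$

satisfy

$$
\begin{aligned}
&w_t=w_{xx},\qquad w(t,0)=0,\qquad w(t,1)=z(t,0),\\
&Dz_t=z_x,\qquad z(t,1)=d(t):=U(t)-U_{\rm nom}(t),
\end{aligned}\tag{2}
$$

where

$$
U_{\rm nom}(t)=\int_0^1\gamma(1,y)u(t,y)\,dy+D\int_0^1g(1,y)v(t,y)\,dy .
$$

The inverse transformation has the same form with plus signs. In it, $k$ is replaced by the kernel $l$ that has the Bessel function $\mathrm J_1$ in place of $\mathrm I_1$, and $\lambda-n^2\pi^2$ is replaced by $-n^2\pi^2$.

Both $k$ and $l$ are smooth, so their sine coefficients are $O(1/n)$. Since $\sum_{n\ge1}e^{-n^2\pi^2t}\le C(1+t^{-1/2})e^{-\pi^2t}$, we obtain $D\|g(1,\cdot)\|_1\le Ce^{\sigma_1D}$ and

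$$
c\|(u,v)\|_m\le\|(w,z)\|_m\le Ce^{\sigma_1D}\|(u,v)\|_m,\qquad m\in\{2,\infty\}.\tag{3}
$$

The normalized gain $\Gamma=e^{-\sigma_1D}\gamma(1,\cdot)$ satisfies

$$
\Gamma(0)=\Gamma(1)=0,\qquad \|\Gamma-k_1\sin(\pi\,\cdot)\|_{C^2}\le Ce^{-3\pi^2D}.\tag{4}
$$

Here $k_1<0$, because $k(1,y)<0$ for $y>0$. The hypotheses of both theorems in [1] imply $\Delta/M<1/\|\gamma(1,\cdot)\|_2\le Ce^{-\sigma_1D}$.

### B. Properties of the Quantizer

For $0<\rho\le1/16$, let $h=\ln\frac{1+\rho}{1-\rho}\in[2\rho,3\rho]$. The logarithmic quantizer [4], [5] is the odd function given by

$$
q_\rho(s)=e^{jh}\quad\text{for}\quad \frac{e^{jh}}{1+\rho}<s\le\frac{e^{jh}}{1-\rho},\quad j\in\mathbb Z .
$$

Any odd function $q$ can be written, for $s\neq0$, as

$$
q(s)=s\big(1+f(\ln|s|)\big).\tag{5}
$$

We write $q\in\mathcal Q_\rho$ if $f$ is a Borel function with the following properties.

- Q1: $|f|\le\rho$.
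- Q2: $f$ has a period of length at most $3\rho$.
- Q3: the mean $\bar f$ of $f$ satisfies $|\bar f|\le\rho^2$.

For $q_\rho$, the function $f$ is $h$-periodic and equals $e^{-\tau}-1$ on $(-\ln(1+\rho),-\ln(1-\rho)]$. Hence $\bar f=2\rho/h-1$ and $q_\rho\in\mathcal Q_\rho$. Mollifying $f$ gives Lipschitz members of $\mathcal Q_\rho$.

For the lower bounds, we also consider odd functions $q$ that are locally constant on $(0,\infty)$ outside a locally finite set of thresholds. If $n_T$ thresholds lie in $[e^{-T},e^T]$, the *density* of $q$ is $\mathfrak n(q)=\liminf_{T\to\infty}n_T/(2T)$. In particular, $\mathfrak n(q_\rho)=1/h$.

### C. Predictor-Feedback Law Using Pointwise Quantized Measurements

In Sections III and IV we use

$$
U(t)=\int_0^1\gamma(1,y)\,q(u(t,y))\,dy+D\int_0^1g(1,y)v(t,y)\,dy.\tag{6}
$$

This is the law of [1] with fixed zoom and stored past inputs, an option mentioned in [1, Section II-B]. It is equivalent to

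$$
d(t)=e^{\sigma_1D}E(t),\qquad E(t)=\int_0^1\Gamma(y)\big(q(u(t,y))-u(t,y)\big)dy.\tag{7}
$$

The pairs

$$
u(x)=A\sin\omega x,\qquad v(x)=A\sin\omega,\qquad A>0,\tag{8}
$$

are steady states of (1) under constant inputs. Their images are stationary solutions of (2) with $w_x(0)=u_x(0)$, namely

$$
w(x)=A\omega x,\qquad z(x)=A\omega.\tag{9}
$$

We measure the transient that follows when the loop is closed at such a state by the *overshoot*

$$
K(q)=\sup_{A>0}\ \sup_{t\ge0}\ \|u(t)\|_1/A,
$$

where $u$ solves (1), (6) with initial data (8).

## III. Stability Under Pointwise State Quantization

**Theorem III.1.** *There is $c_1>0$ with the following property. If $D\ge2$, $q\in\mathcal Q_\rho$, and*

$$
\rho\le c_1e^{-2\sigma_1D/3},\tag{10}
$$

*then every solution of (1), (6) satisfies*

$$
\|(u,v)(t)\|_2\le Ce^{5\sigma_1D/3}\,2^{-t/D}\,\|(u_0,v_0)\|_2.\tag{11}
$$

*Moreover, $K(q)\le C$.*

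The closed loop has a unique global solution for every Borel $q$ with $|q(s)|\le2|s|$. Indeed, the initial data determine $w$, and thus $u$, on $[0,D]$. Then (7) determines a bounded measurable $d$ on $[0,D]$, which determines $w$ on $[D,2D]$, and so on. The functions $w,u$ are smooth on $(0,\infty)\times[0,1)$.

The error $d$ need not be small at any given instant, and it can create a boundary layer at $x=1$. To allow for this, we write $r=1-x$ and define

$$
a(r)=1+\min\{\rho^{-1/2},\rho^{3/2}r^{-4}\},\qquad
\|\phi\|_*=\max_{0\le n\le5}\ \sup_{0\le x<1}\frac{r^n|\phi^{(n)}(x)|}{a(r)}.
$$

Splitting the integrals at $r=\rho^{1/2}$ gives

$$
\int_0^1a(r)\,dr\le3,\qquad \int_0^{2\rho^{1/4}}r\,a(r)\,dr\le3\rho^{1/2}.\tag{12}
$$

In particular, $\|\phi\|_1\le3\|\phi\|_*$. Differentiating $u=w+\int_0^xl(x,y)w\,dy$ then gives $\|u\|_*\le C\|w\|_*$.

The proof of the theorem uses three lemmas. The first contains a weighted form of van der Corput's lemma [13, Chapter VIII] and a case of Tarama's estimate for roots of smooth functions (see [14]). We include proofs of the forms that we need. We use the change-of-variables fact that, if $H$ is a primitive of a bounded Borel function $\eta$ and $\phi\in C^1$, then $H(\phi)$ is a primitive of $\eta(\phi)\phi'$.

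**Lemma 1.** *Let $J$ be a compact interval, $\phi\in C^5(J)$, and $p=\phi''$. Let $\eta$ be a bounded Borel function with primitive $H$, where $|\eta|\le\alpha$ and $|H|\le\beta$ on $\phi(J)$. If $b\in C^1(J)$ vanishes at the ends of $J$ and at the zeros of $p$, then*

$$
\Big|\int_Jb\,\eta(\phi)\,dx\Big|\le C\sqrt{\alpha\beta}\int_{\{p\ne0\}}\Big(\frac{|b'|}{|p|^{1/2}}+\frac{|b||p'|}{|p|^{3/2}}\Big)dx.\tag{13}
$$

*Furthermore,*

$$
\int_{\{p\neq0\}}\frac{|p'|}{|p|^{2/3}}\,dx\le C\big(\|p\|_\infty^{1/3}+|J|\,\|p'''\|_\infty^{1/3}\big).\tag{14}
$$

*Proof.* Consider an interval $J'$ on which $|p|\ge\nu>0$. The part where $|\phi'|\le\kappa$ has length at most $2\kappa/\nu$. The rest consists of at most two intervals, on each of which $1/\phi'$ is monotone and of one sign. On each of them, integrating $(H(\phi))'/\phi'$ by parts gives a bound $2\beta/\kappa$. With $\kappa=\sqrt{\nu\beta/\alpha}$, we get

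$$
\Big|\int_{J'}\eta(\phi)\,dx\Big|\le6\sqrt{\alpha\beta/\nu}.\tag{15}
$$

Choose $0\le\psi\in C_c^\infty(1/2,2)$ with $\sum_{j\in\mathbb Z}\psi(2^{-j}s)=1$ for $s>0$. Then $b=\sum_jb_j$, where $b_j=b\,\psi(2^{-j}|p|)$. The function $b_j$ vanishes at the ends of each component $J'$ of $\{2^{j-1}<|p|<2^{j+1}\}$. Integration by parts and (15) give

$$
\Big|\int_{J'}b_j\eta(\phi)\,dx\Big|\le C\sqrt{\alpha\beta}\,2^{-j/2}\int_{J'}\Big(|b'|+\frac{|b||p'|}{|p|}\Big)dx.
$$

Each point belongs to at most two such components, so summation proves (13).

For (14), each component $J'$ of $\{p'\ne0\}$ contributes at most $6(\operatorname{osc}_{J'}p)^{1/3}$. At most two components reach an end of $J$, and they contribute at most $C\|p\|_\infty^{1/3}$. On any other component, $p'$ vanishes at both ends and $p''$ vanishes somewhere inside. Hence $\operatorname{osc}_{J'}p\le\|p'''\|_\infty|J'|^3$. Summing the lengths proves (14). ∎

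The next lemma is the main estimate. It requires no nondegeneracy of the profile.

**Lemma 2.** *Let $q\in\mathcal Q_\rho$ and let $I$ be a compact interval. Let $u$ be a smooth solution of $u_t=u_{xx}+\lambda u$ on $I\times[0,1)$ with $\|u(t)\|_*\le A$. Then $|E|\le C\rho A$ on $I$, and every $\varphi\in C^2(\mathbb R)$ supported in $I$ satisfies*

$$
\Big|\int\varphi E\,dt\Big|\le CA\rho^{3/2}\int\big(|\varphi|+\rho|\varphi'|+\rho^{3/2}|\varphi''|\big)dt.\tag{16}
$$

*Proof.* The first claim follows from Q1 and (12). The class $\mathcal Q_\rho$ is invariant under $q\mapsto A^{-1}q(A\,\cdot)$, so we may take $A=1$.

*Step 1: primitives of the error.* Define

$$
f_0=f-\bar f,\qquad f_{j+1}(\tau)=\int_0^\infty e^{-s}f_j(\tau-s)\,ds.
$$

Each $f_j$ has the period of $f$ and mean zero. Its integral over any interval is therefore at most $3\rho\|f_j\|_\infty$ in absolute value. Integration by parts gives $\|f_{j+1}\|_\infty\le3\rho\|f_j\|_\infty$. Set $\eta_j(s)=f_j(\ln|s|)$ and $\eta_j(0)=0$. Then $q(s)-s=\bar fs+s\eta_0(s)$ and

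$$
s\eta_{j+1}(s)=\int_0^s\eta_j,\qquad |\eta_j|\le2\rho(3\rho)^j.\tag{17}
$$

*Step 2: removal of the boundary layer.* Let $r_0=\rho^{1/4}$. Choose a smooth $\chi$ with $0\le\chi\le1$ and $|\chi'|\le C/r_0$, equal to $0$ for $r\le r_0$ and to $1$ for $r\ge2r_0$. By (4), $|\Gamma|\le Cr$, so $\Gamma_0=\chi\Gamma$ satisfies $|\Gamma_0|\le Cr$ and $|\Gamma_0'|\le C$. Q3 and (12) give

$$
E=\int_J\Gamma_0u\,\eta_0(u)\,dx+O(\rho^{3/2}),\qquad J=[0,1-r_0].\tag{18}
$$

On $J$ we have $a\le2$, and hence $|\partial_x^nu|\le2r^{-n}$ for $n\le5$.

*Step 3: cancellation in space.* Put

$$
p=u_{xx},\qquad\theta=\frac1{1+p^2},\qquad b_1=\Gamma_0u\,(1-\theta),\qquad b_2=\Gamma_0\theta p.
$$

Each $b\in\{b_1,b_2\}$ vanishes at the ends of $J$ and satisfies

$$
|b|\le Cr\min\{1,|p|\},\qquad |b_x|\le C\min\{1,|p|\}+\frac{Cr|p_x|}{1+p^2}.
$$

Treating $|p|\le1$ and $|p|>1$ separately shows that the integrand on the right of (13) is at most $C+Cr|p_x||p|^{-2/3}$.

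On the part of $J$ where $2^{-i-1}\le r\le2^{-i}$, we have $|p|\le C2^{2i}$ and $|p_{xxx}|\le C2^{5i}$. By (14), this part contributes at most $C2^{-i}2^{2i/3}$ to $\int r|p_x||p|^{-2/3}dx$. These contributions are summable over $i\ge0$. Since $|u|\le2$ on $J$, (17) allows us to apply (13) with $\alpha=C\rho^{j+1}$ and $\beta=C\rho^{j+2}$. Thus

$$
\Big|\int_Jb\,\eta_j(u)\,dx\Big|\le C\rho^{j+3/2},\qquad j=0,1,\quad b\in\{b_1,b_2\}.\tag{19}
$$

*Step 4: cancellation in time.* Let $S_j(t)=\int_J\Gamma_0\theta u\,\eta_j(u)\,dx$. By (18), and by (19) with $b=b_1$, we have $E=S_0+O(\rho^{3/2})$. The functions $S_1,S_2$ are Lipschitz. Using (17) and $u_t=p+\lambda u$, we get for $j=0,1$ and almost every $t$

$$
\dot S_{j+1}=\lambda S_j+\int_Jb_2\,\eta_j(u)\,dx+\int_J\Gamma_0\theta_tu\,\eta_{j+1}(u)\,dx.
$$

Now $|\theta_t|\le|p_t|=|u_{xxxx}+\lambda u_{xx}|\le Cr^{-4}$. The last integral is therefore bounded by $C\rho^{j+2}r_0^{-2}=C\rho^{j+3/2}$. Together with (19), this gives

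$$
\lambda S_0=\dot S_1+O(\rho^{3/2}),\qquad \lambda S_1=\dot S_2+O(\rho^{5/2}),\qquad S_2=O(\rho^3).
$$

Multiplying $E=S_0+O(\rho^{3/2})$ by $\varphi$ and integrating by parts twice proves (16). ∎

**Lemma 3.** *There is $\varepsilon_0>0$ with the following property. Let $q\in\mathcal Q_\rho$, $\varepsilon:=\rho^{3/2}e^{\sigma_1D}\le\varepsilon_0$, and $R=1+\rho e^{\sigma_1D}$. Suppose that (2) is driven by $d=e^{\sigma_1D}E+\tilde d$, where $|\tilde d(t)|\le B2^{-t/D}$. Then, for $m\in\{2,\infty\}$,*

$$
\|(w,z)(t)\|_m\le C\big(R^2\|(w_0,z_0)\|_m+RB\big)2^{-t/D}.\tag{20}
$$

*Moreover, $\|u(t)\|_1\le CB_0$, where $B_0=\|(w_0,z_0)\|_2+B+e^{\sigma_1D}\sup_{[0,2]}|E|$.*

*Proof.* Since $D\ge2$, we have $\|u(t)\|_2\le C\|(w_0,z_0)\|_2$ for $t\le2$. Hence Q1 gives

$$
B_0\le CR\|(w_0,z_0)\|_2+B.\tag{21}
$$

Using the Dirichlet heat semigroup, write

$$
w(t,x)=(e^{t\partial_x^2}w_0)(x)+\int_0^tG(t-s,x)z(s,0)\,ds,\tag{22}
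$$

where

$$
G(t,x)=\sum_{i\in\mathbb Z}\frac{r+2i}{\sqrt{4\pi t^3}}e^{-(r+2i)^2/(4t)}
=2\pi\sum_{i\ge1}(-1)^{i+1}i\,e^{-i^2\pi^2t}\sin(i\pi x).
$$

For $x<1$, the extension of $G$ by zero to $t\le0$ is smooth. For $t\le1$ we use the first series, rescaling $t$ by $r^2$ in the term $i=0$. For $t\ge1$ we use the second. This gives

$$
\int_0^\infty e^t|\partial_t^j\partial_x^nG(t,x)|\,dt\le Cr^{-2j-n},\qquad j\le2,\quad n\le5.\tag{23}
$$

Choose $0\le\zeta\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\zeta(s-i)=1$. Since $z(s,0)=d(s-D)$ for $s\ge D$, we have

$$
z(s,0)=\tilde z(s)+e^{\sigma_1D}\sum_{i\ge2}\zeta(s-D-i)E(s-D),\qquad|\tilde z(s)|\le CB_02^{-s/D}.
$$

By (23) and parabolic smoothing, $w_0$ and $\tilde z$ contribute at most $CB_02^{-t/D}$ to $\|w(t)\|_*$ for $t\ge1$.

Let $Y(t)=\sup_{1\le s\le t}2^{s/D}\|u(s)\|_*$, with $Y(t)=0$ for $t<1$. The $i$th term of the sum contributes $e^{\sigma_1D}\int\varphi_iE\,ds$ to $\partial_x^nw(t,x)$, where

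$$
\varphi_i(s)=\zeta(s-i)\,\partial_x^nG(t-D-s,x).
$$

This function is supported in $[i-1,\min\{i+1,t-D\}]$. Lemma 2 applies on that interval with $A=2^{-(i-1)/D}Y(t-D)$, and there $2^{-(i-1)/D}\le4\cdot2^{-t/D}e^{t-D-s}$. We sum each of the two bounds of Lemma 2 over $i$, using (23). The total contribution is at most

$$
C\varepsilon\,2^{-t/D}\,Y(t-D)\,r^{-n}\min\{\rho^{-1/2},\ 1+\rho r^{-2}+\rho^{3/2}r^{-4}\}.
$$

Because $\rho r^{-2}\le1+\rho^{3/2}r^{-4}$, the minimum is at most $2a(r)$. Consequently,

$$
Y(t)\le CB_0+C\varepsilon Y(t-D).
$$

Choose $\varepsilon_0$ so that $C\varepsilon_0\le1/2$. Induction over intervals of length $D$ shows that $Y$ is finite and $Y\le2CB_0$. This proves the bound on $\|u\|_1$.

The pointwise bound in Lemma 2 now gives $|d(t)|\le CRB_02^{-t/D}$ for $t\ge1$. The same holds for $t\le1$ by the definition of $B_0$. Inserting this in the transport equation and in (22), and using (21), proves (20). ∎

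*Proof of Theorem III.1:* Take $c_1=\min\{\varepsilon_0^{2/3},1/16\}$ and apply Lemma 3 with $B=0$. Since $R\le Ce^{\sigma_1D/3}$, (3) and (20) give (11).

For the initial data (8), $u$ and $E$ are constant in time on $[0,D]$. Applying (16) with a fixed bump function gives $|E|\le CA\rho^{3/2}$ there. By (9) and (10), $B_0\le CA$. Hence $K(q)\le C$. ∎

## IV. Lower Bounds Under Pointwise State Quantization

**Theorem IV.1.** *Assume $\lambda\ne n^2\pi^2$ for all integers $n$. There are $D_0,\rho_0,C_1,c>0$ such that the following hold for (1), (6) whenever $D\ge D_0$.*

*(a) If $q=q_\rho$ and $C_1e^{-2\sigma_1D/3}\le\rho\le\rho_0$, then every neighborhood of the origin contains a nonzero equilibrium.*

*(b) If $q$ is odd and piecewise constant, has finite density, and satisfies $|q(s)|\le2|s|$, then*

$$
K(q)\ge c\,e^{\sigma_1D}\big(1+\mathfrak n(q)\big)^{-3/2}.
$$

*(c) For some $|\kappa|\le C_1e^{-\sigma_1D}$, the map $q(s)=(1+\kappa)s$ produces a line of equilibria.*

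Under these hypotheses, Theorem III.1 and part (a) determine the stability margin up to constants:

$$
\sup\{\bar\rho:\ q_\rho\text{ is globally stabilizing for all }\rho\le\bar\rho\}\asymp e^{-2\sigma_1D/3}.
$$

Part (b) shows that no other placement of thresholds and levels achieves bounded overshoot with a density of smaller order. Part (c) shows that every criterion using only $|q(s)-s|\le\rho|s|$ underestimates the margin by a factor of at least $ce^{\sigma_1D/3}$.

All three parts rely on the function

$$
\Phi(\xi)=\int_0^1\Gamma(y)\sin(\omega y)\,|\sin\omega y|^{\mathrm i\xi}\,dy,\qquad\xi\in\mathbb R.
$$

**Lemma 4.** *If $\lambda\ne n^2\pi^2$ for all $n$, there are $D_0,\xi_0,c>0$, depending only on $\lambda$, such that for $D\ge D_0$*

$$
|\Phi(0)|\ge c,\qquad|\Phi(\xi)|\ge c|\xi|^{-1/2}\quad\text{for }|\xi|\ge\xi_0.
$$

*Proof.* By (4), $\Phi(0)\to k_1\pi\sin\omega/(\pi^2-\omega^2)\ne0$ as $D\to\infty$.

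Extend $\Gamma$ by zero and let $y_j=(j+\frac12)\pi/\omega$. Splitting the integral at the zeros of $\sin\omega y$ gives

$$
\Phi(\xi)=\frac1\omega\int_0^{\pi/2}W(s)(\cos s)^{1+\mathrm i\xi}ds,\qquad
W(s)=\sum_{j\ge0}(-1)^j\big[\Gamma(y_j+\tfrac s\omega)+\Gamma(y_j-\tfrac s\omega)\big].
$$

The function $W$ is Lipschitz and $W'$ has bounded variation, uniformly in $D$. Since $(W(s)-W(0))/s=\int_0^1W'(st)\,dt$, the quotient $(W(s)-W(0))/\sin s$ is uniformly bounded and has uniformly bounded variation. Integrating it by parts against $d(\cos s)^{2+\mathrm i\xi}$ yields

$$
\Phi(\xi)=\frac{W(0)}\omega\int_0^{\pi/2}(\cos s)^{1+\mathrm i\xi}ds+O(|\xi|^{-1}).
$$

By Euler's beta integral and Stirling's formula, the modulus of the last integral is asymptotic to $\sqrt{\pi/(2|\xi|)}$.

It remains to bound $|W(0)|$ from below. Let $\vartheta=\pi^2/\omega\in(0,\pi)$, and let $n$ be the number of indices with $y_j<1$. By (4) and telescoping,

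$$
\lim_{D\to\infty}W(0)=2k_1\sum_{j=0}^{n-1}(-1)^j\sin\big((j+\tfrac12)\vartheta\big)=k_1\frac{(-1)^{n-1}\sin n\vartheta}{\cos(\vartheta/2)}.
$$

Since $|n\vartheta-\pi|\le\vartheta/2$, this limit vanishes only if $\omega=n\pi$, which is excluded. ∎

*Proof of Theorem IV.1:* Write $q$ as in (5). At the state (8) with $A=e^\tau$, we have $E=AF(\tau)$, where

$$
F(\tau)=\int_0^1\Gamma(y)\sin(\omega y)\,f\big(\tau+\ln|\sin\omega y|\big)\,dy.\tag{24}
$$

By (7) and (9), this state is a closed-loop equilibrium exactly when

$$
F(\tau)=\omega e^{-\sigma_1D}.\tag{25}
$$

*Part (a).* The function $F$ is $h$-periodic. It is continuous by dominated convergence, since $f$ has countably many discontinuities and $|\sin\omega y|$ has finite level sets. Its mean is $\bar F=\bar f\,\Phi(0)=O(\rho^2)$.

At frequency $\xi=2\pi/h$, the Fourier coefficient of $f$ has modulus $2\rho/\sqrt{h^2+4\pi^2}\ge\rho/4$. The coefficient of $F$ equals that of $f$ times $\Phi(\xi)$. By Lemma 4, its modulus is at least $c\rho^{3/2}$ if $\rho_0$ is small.

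The Fourier coefficients of a nonnegative function are bounded by its mean. Applying this to $\max F-F$ and $F-\min F$ gives

$$
\max F\ge c\rho^{3/2}-C\rho^2,\qquad\min F\le-c\rho^{3/2}+C\rho^2.
$$

For small $\rho_0$ and large $C_1$, (25) therefore has a solution $\tau$. The solutions $\tau-jh$, $j\ge0$, give equilibria converging to the origin.

*Part (b).* Let $\delta=\sup|F|$. Starting from (8), we have $w(t,1)=Ae^{\sigma_1D}F(\ln A)$ on $[D,2D]$. The coefficient $w_1=\int_0^1w\sin(\pi x)\,dx$ satisfies

$$
\dot w_1=-\pi^2w_1+\pi w(t,1),\qquad |w_1|\le C\|u\|_1\le CK(q)A.
$$

Integration over $[D,D+1]$ gives $\delta\le CK(q)e^{-\sigma_1D}$. It thus suffices to prove

$$
\delta\ge c\big(1+\mathfrak n(q)\big)^{-3/2}.\tag{26}
$$

We have $|f|\le3$. For $T\ge1$, let $f_T=f\mathbf 1_{[-T,T]}$, and define $F_T$ by (24) with $f_T$ in place of $f$. Minkowski's inequality gives

$$
\|F_T-F\mathbf 1_{[-T,T]}\|_m\le C\int_0^1\big|\ln|\sin\omega y|\big|^{1/m}dy\le C,\qquad m=1,2.
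$$

The Fourier transforms satisfy $\hat F_T=\Phi\hat f_T$. Fix a real even Schwartz function $\psi$ with $\hat\psi=1$ on $[-\xi_0,\xi_0]$. Set $f^{\rm lo}=\psi*f_T$ and $f^{\rm hi}=f_T-f^{\rm lo}$. Lemma 4 and Plancherel's theorem give

$$
\Big|\int f_T\Big|\le C(\delta T+1),\qquad\|f^{\rm hi}\|_{H^{-1/2}}\le C(\delta\sqrt T+1).\tag{27}
$$

The function $\Psi=f^{\rm lo}+(f^{\rm lo})'=(\psi+\psi')*f_T$ satisfies

$$
|\Psi|\le C,\qquad\int_{\mathbb R}\Psi=\int f_T,\qquad\int_{|\tau|>T}|\Psi|\le C.\tag{28}
$$

Let $0<\ell\le1$. By mollifying an indicator function, choose $\zeta\in C_c^\infty(-T,T)$ with $0\le\zeta\le1$ and $|\zeta^{(j)}|\le C\ell^{-j}$ for $j=1,2$, as follows. It vanishes near the logarithms of the thresholds, and it equals $1$ on $[-T,T]$ outside a set of measure at most $2\ell(n_T+1)$. Interpolation between $L^2$ and $H^1$ gives $\|\zeta-\zeta'\|_{H^{1/2}}\le C\ell^{-3/2}\sqrt T$.

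Between thresholds, $1+f(\tau)=e^{-\tau}q(e^\tau)$ is a constant multiple of $e^{-\tau}$. Therefore

$$
0=\int(\zeta-\zeta')(1+f_T)=\int\zeta+\int\zeta\Psi+\int(\zeta-\zeta')f^{\rm hi}.
$$

By (27) and (28), it follows that

$$
2T\le C\ell(n_T+1)+C(\delta T+1)+C\ell^{-3/2}(\delta T+\sqrt T).
$$

Divide by $2T$ and let $T\to\infty$ along a sequence realizing the density. We obtain $1\le C\ell\,\mathfrak n(q)+C\ell^{-3/2}\delta$, where we may assume $C\ge1$. The choice $\ell=1/(2C(1+\mathfrak n(q)))$ proves (26).

*Part (c).* For $f\equiv\kappa$, we have $F\equiv\kappa\Phi(0)$. The value $\kappa=\omega e^{-\sigma_1D}/\Phi(0)$ satisfies (25) for every $\tau$, and Lemma 4 gives the bound on $|\kappa|$. ∎

**Remark 1.** Suppose that $v$ in (6) is also replaced by $q(v)$, as in [1]. At the state (8), $U_{\rm nom}=A(\sin\omega-\omega)$ by (9), so the equilibrium condition becomes

$$
\omega=e^{\sigma_1D}F(\tau)+\big(\sin\omega-\omega-e^{\sigma_1D}\Phi(0)\big)f(\tau+\ln|\sin\omega|).
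$$

Take $q\in\mathcal Q_\rho$ with continuous $f$ attaining $\pm\rho/2$. Lemma 2 gives $|F|\le C\rho^{3/2}$. Under the hypotheses of Theorem IV.1, with $D_0$ enlarged if necessary, the intermediate value theorem then gives equilibria whenever $Ce^{-\sigma_1D}\le\rho\le c$. Quantizing the actuator state can thus destroy the improvement. The next section restores it by quantizing the input too, so that the delay line carries only quantization levels.

## V. Extension to Simultaneous State and Input Quantization

Let $N$ be the least positive integer for which $\rho=\tanh(\frac{\ln2}{2N})$ satisfies (10). Then $h=(\ln2)/N$, so $q_\rho(2s)=2q_\rho(s)$. Set $\hat M=e^{-2\sigma_1D}$ and

$$
\bar q(s)=\begin{cases}0,&|s|\le\hat M,\\ q_\rho(s),&\hat M<|s|\le1,\\ \operatorname{sign}s,&|s|>1,\end{cases}
\qquad\bar q_\mu(s)=\mu\bar q(s/\mu).
$$

For large $D$, this discontinuous quantizer has the scalar range, error, and dead-zone properties of [1, Section IV], with $M=1$ and $\Delta=\rho$.

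Initially, let $U=0$ and $\mu(t)=2^{\lceil3\sigma_1t\rceil}$. Let $t_0$ be the first integer $t_0\ge D+1$ at which $\bar q_{\mu(t_0)}(u(t_0,\cdot))\equiv0$. For $t\ge t_0$, set

$$
\begin{aligned}
\mu(t)&=\mu(t_0)\,2^{-\lfloor(t-t_0)/D\rfloor},\\
P(t)&=\int_0^1\gamma(1,y)\,\bar q_{\mu(t)}(u(t,y))\,dy+D\int_0^1g(1,y)\,\bar q_{\mu(t)}(v(t,y))\,dy,\\
U(t)&=\bar q_{\mu(t_i)}(P(t_i)),\qquad t_i\le t<t_{i+1}.
\end{aligned}\tag{29}
$$

Here $t_{i+1}$ is the first time after $t_i$ at which $\mu$ changes or $|P(t)-P(t_i)|\ge\hat M\mu(t)$. The signal $P$ is the quantized predictor of [1]. All decisions use quantized measurements only.

**Theorem V.1.** *For every $\lambda>\pi^2$ there is $D_0$ such that the following holds for $D\ge D_0$. The quantizer $\bar q$ takes at most $CDe^{2\sigma_1D/3}$ values and satisfies*

$$
\Delta/M\ge c\,e^{-2\sigma_1D/3}.
$$

*The closed loop (1), (29) has a unique global solution, with finitely many updates on bounded intervals. The origin is globally asymptotically stable in $L^2\times L^\infty$, and*

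$$
\|(u,v)(t)\|_\infty\le\mu(t)/2,\qquad t\ge t_0.\tag{30}
$$

*Proof.* Minimality of $N$ gives $\rho\ge ce^{-2\sigma_1D/3}$. The number of values is at most $5+4\sigma_1D/h$.

*Zooming out.* In open loop, for $t\ge D+1$, we have $v=0$ and $\|u(t)\|_\infty\le Ce^{\sigma_1t}\|(u_0,v_0)\|_2$. Since $\mu(t)\ge e^{2\sigma_1t}$, the time $t_0$ exists and is bounded on bounded sets of initial data. With $\mu_0=\mu(t_0)$, we have $\|(u,v)(t_0)\|_\infty\le\hat M\mu_0$.

*Zooming in.* Shift $t_0$ to zero. We first remove the saturation by setting $\bar q=q_\rho$ also for $|s|>1$. Since $\mu$ is a power of $2$, we then have $|\bar q_\mu-q_\rho|\le2\hat M\mu$.

Consider an interval $[0,T]$ with finitely many updates. Every value of $U$, and hence of $v$, is a fixed point of $q_\rho$. With $E$ defined by (7) for $q=q_\rho$, it follows that

$$
|P-U_{\rm nom}-e^{\sigma_1D}E|\le Ce^{\sigma_1D}\hat M\mu,\qquad|U-P|\le2\rho|U|+2\hat M\mu.\tag{31}
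$$

Let $Z=\sup_{t\le T}2^{t/D}\|(u,v)(t)\|_\infty$, which is finite. Right continuity gives $|U(t)|\le Z2^{-t/D}$ for $t<T$. By causality, Lemma 3 applies on $[0,T]$ with $B=2\rho Z+Ce^{\sigma_1D}\hat M\mu_0$. Using (3) and $R\le Ce^{\sigma_1D/3}$, we obtain

$$
Z\le CR^2e^{\sigma_1D}\hat M\mu_0+CR\rho Z\le Ce^{-\sigma_1D/3}(\mu_0+Z).
$$

For large $D_0$, this gives $Z\le\mu_0/2$, and hence (30). By (31), we also have $|P|\le\mu$. No argument of the quantizer leaves its range, so removing the saturation did not change the solution.

*Absence of Zeno behavior.* Fix $\mu$ and any locally bounded input. The second integral in $P$ is continuous in time, being a convolution of an integrable kernel with a bounded function. The first is continuous by dominated convergence. Indeed, $u(t,\cdot)$ is real analytic on $(0,1)$ and tends to zero at $x=0$, so it equals any given threshold only on a null set.

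It follows that $t_{i+1}>t_i$, and the solution is determined uniquely from one update to the next. If updates accumulated at a finite time, the bound on $U$ just proved would give $P$ a left limit there. This is impossible, because consecutive updates within one zoom interval change $P$ by at least $\hat M\mu$.

*Lyapunov stability.* Return to the original time origin. Since $|\bar q_\mu(s)|\le2|s|$, for $t_i\le t<t_{i+1}$ we have

$$
|U(t)|\le4\|\gamma(1,\cdot)\|_2\|u(t_i)\|_2+4D\int_0^1|g(1,y)|\,|v(t_i,y)|\,dy.
$$

Let $S=\sup_{s\le t}e^{-\nu s}|U(s)|$. The input reaches $u$ only after the delay, and $g(1,\cdot)$ is integrable. For $\nu$ sufficiently large, depending on $\lambda$ and $D$, we therefore get $S\le C_D\|(u_0,v_0)\|_2+S/2$, where $C_D$ may also depend on $D$. Hence

$$
\|(u,v)(t)\|_2\le C_De^{\nu t}\|(u_0,v_0)\|_2 .
$$

Small initial data thus remain small on any fixed time interval. By (30) and the bound on $t_0$, solutions converge to zero uniformly over bounded sets of initial data. Together, these facts prove global asymptotic stability. ∎

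## VI. Conclusions and Future Work

Under pointwise logarithmic quantization, the predictor law (6) tolerates relative errors of order $e^{-2\sigma_1D/3}$. For $\lambda\ne n^2\pi^2$ and large $D$, this order is optimal and exceeds the sector margin exponentially. For large $D$, the same order is attained by one finite-valued zooming quantizer acting on both states and on the input.

The lower bounds concern the law (6) and do not cover arbitrary controllers. The stability results use measurements that are continuous in space and time, and Theorem V.1 gives no uniform dwell time. It remains to determine how many pixels and frames are needed to retain the exponent $2/3$, and how the constants depend on $\lambda$.
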